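# Horizon-Free Performance Improvement in Configurable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe learning in a Configurable Markov Decision Process rests on a lower bound on the gain obtained by changing the policy and the transition model together. The bound of Metelli, Mutti and Restelli (2018) and the related later bounds deteriorate with the effective horizon or the mixing time. In this paper, we show that both can be replaced by the *rank of the update*, provided that its size is measured in relative terms. Our decoupled bound holds on general state spaces and contains the original one as a special case. For a model update of rank $k$ and relative size $\rho<1/k$, it penalizes the normalized return by at most $k^2\rho^2/(1-k\rho)$, for every discount factor. This order is optimal, and the coupled version of the bound is exactly optimal. We then derive a monotone algorithm whose iteration bound does not depend on the horizon, and we compare the bounds on an example.

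## 1. Introduction

An agent in a Markov Decision Process (MDP) selects a policy and has no say on the dynamics. In a Configurable MDP (Conf-MDP) (Metelli et al., 2018), the transition model is selected too. When performance must not drop during learning, each update has to be certified by a lower bound on its effect. Such bounds go back to Kakade & Langford (2002) and were developed by Pirotta et al. (2013), Schulman et al. (2015) and Achiam et al. (2017). The main theorem of Metelli et al. (2018), the *decoupled bound*, extends them to joint updates and drives their Safe Policy-Model Iteration (SPMI). On the scale of the normalized return $(1-\gamma)J\in[0,1]$, it charges a squared $\ell^1$ dissimilarity times $\Delta Q/(1-\gamma)$. The range $\Delta Q$ of the Q-function can itself be of order $1/(1-\gamma)$.

Later work has reduced this factor. Vaswani et al. (2022) charge an expected Kullback–Leibler (KL) divergence times $1/(1-\gamma)$. Zhang & Ross (2021) and Dai & Gluzman (2021) replace $1/(1-\gamma)$ with a mixing coefficient, and Metelli (2024) with a coefficient of Wasserstein contraction. Li et al. (2025) lower the exponent of the horizon in episodic problems. Each of these bounds still contains a time scale, which can be arbitrarily large even with a handful of states.

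Time scales can be avoided by counting states. O'Cinneide (1993) proved that if the off-diagonal entries of an irreducible $n$-state chain change by a relative amount at most $\rho$, then each stationary probability changes by a factor at most $\big(\frac{1+\rho}{1-\rho}\big)^n$. Solan & Vieille (2003) and Thiede et al. (2015) extended this result, and estimates of the same type appear in tabular reinforcement learning (Li et al., 2021; Liu, 2026). They say little about large problems and nothing about continuous ones. Yet a configuration is often a low-dimensional change to a large system.

In this paper, we prove that O'Cinneide's exponent $n$ can be replaced by the rank of the perturbation, on any standard Borel state space and without ergodicity assumptions. To our knowledge this is new even for finite chains. From it we obtain coupled and decoupled bounds that apply to every update and contain those of Metelli et al. (2018) and Dai & Gluzman (2021). For finite-rank updates of small relative size, the normalized penalization depends on none of the horizon, the mixing time, $\Delta Q$ and the number of states.

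Section 2 fixes the notation and Section 3 presents the bounds. Section 4 turns them into an algorithm. Section 5 establishes their optimality and the convergence rate, and Section 6 works out an example. All proofs are in Appendix A.

## 2. Preliminaries

A Conf-MDP consists of standard Borel spaces $\mathcal S$ and $\mathcal A$, a reward $R(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$, an initial distribution $\mu$, a model space $\mathcal P$ and a policy space $\Pi$. We write $\nu f=\int f\,\mathrm d\nu$, and $f\cdot\nu$ for the measure with density $f$ with respect to $\nu$. Kernels act on measures ($\nu K$) and on functions ($Kf$). Inequalities between kernels are meant row by row.

The current pair $(P,\pi)$ has state kernel $K=P^\pi=\int\pi(\mathrm da|s)P(\cdot|s,a)$, mean reward $r(s)=\int\pi(\mathrm da|s)R(s,a)$, and value functions $V=r+\gamma KV$ and $Q=R+\gamma PV$. Its $\gamma$-discounted distribution $d$ solves
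$$d=(1-\gamma)\mu+\gamma\,dK, \tag{1}$$
and $\delta(\mathrm ds,\mathrm da)=d(\mathrm ds)\pi(\mathrm da|s)$. The expected return is $J=\mu V=dr/(1-\gamma)$. Primes and tildes denote the same objects for other pairs.

The policy, model and coupled relative advantages of a candidate $(P',\pi')$ are
$$A_\pi(s)=\int(\pi'-\pi)(\mathrm da|s)\,Q(s,a),\qquad A_P(s,a)=\gamma\,(P'-P)V(s,a),$$
$$A(s)=A_\pi(s)+\int\pi'(\mathrm da|s)A_P(s,a).$$
We set $\mathbb A_\pi=dA_\pi$ and $\mathbb A_P=\delta A_P$. The ranges (supremum minus infimum) of $Q$ and $A$ are $\Delta Q$ and $\Delta A$.

For two policies, models or state kernels $F',F$, let $D_\infty^{F',F}$ be the supremum of the $\ell^1$ distance between their rows. Let $D_{\mathbb E}^{F',F}$ be its mean, always taken under the *current* $d$ or $\delta$. The decoupled bound of Metelli et al. (2018) reads
$$J'-J\ge\frac{\mathbb A_P+\mathbb A_\pi}{1-\gamma}-\frac{\gamma\,\Delta Q\,D}{2(1-\gamma)^2}, \tag{2}$$
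where $D=D_{\mathbb E}^{\pi',\pi}\big(D_\infty^{\pi',\pi}+D_\infty^{P',P}\big)+D_{\mathbb E}^{P',P}\big(D_\infty^{\pi',\pi}+\gamma D_\infty^{P',P}\big)$.

We describe an update by two further quantities.

**Definition 2.1.** The *relative dissimilarity* $\rho(F',F)$ is the least $\rho\ge0$ with $(1-\rho)F\le F'\le(1+\rho)F$, or $\infty$ if there is none. The *rank* $k(F',F)$ is the dimension of the linear span of the rows of $F'-F$. For a pair $(P',\pi')$ we set
$$\rho_\pi=\rho(\pi',\pi),\quad \rho_P=\rho(P',P),\quad k_\pi=k(P^{\pi'},P^\pi),\quad k_P=k(P',P).$$
The pair is *admissible* if $\rho_\pi,\rho_P<1$ and $k_\pi,k_P<\infty$.

Let $\Omega(\rho)=\frac{1+\rho}{1-\rho}$. For probability measures and $\Gamma\ge1$, we write $\nu'\approx_\Gamma\nu$ if $\ell\nu\le\nu'\le\Gamma\ell\nu$ for some constant $\ell>0$. Total masses give $\ell\le1\le\Gamma\ell$, so in this case $\Gamma^{-1}\nu\le\nu'\le\Gamma\nu$.

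For bounded $f$, the *pessimistic mean* $\mathcal E_\Gamma(f;\nu)$ is the unique real $e$ with
$$\nu(f-e)^+=\Gamma\,\nu(f-e)^-.$$
This is an expectile of $f$ (Newey & Powell, 1987), and $\mathcal E_1(f;\nu)=\nu f$.

## 3. Performance Improvement

In this section we first control the change of the discounted distribution, and then the change of the return.

### 3.1 Bound on the $\gamma$-discounted distribution

Everything that follows rests on the next result.

**Proposition 3.1.** *Let $K,K'$ be state kernels with $\rho=\rho(K',K)<1$ and $k=k(K',K)<\infty$. For every $\gamma$ and $\mu$,*
$$d'\approx_\Gamma d\qquad\text{with}\qquad\Gamma=\Big(\frac{1+\rho}{1-\rho}\Big)^{k}.$$

An $n$-state chain has $k\le n-1$, so O'Cinneide's estimate follows by passing to the lazy kernels $(I+K)/2$ and $(I+K')/2$ and letting $\gamma\to1$. The usual proof of that estimate expands the stationary distribution into products with one factor per state, and so does not see the rank. Our proof uses a dimension count. If $d'/d$ varied too much, we could construct a Markov kernel whose discounted distribution takes both signs.

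The effects of the policy and of the model can be separated.

**Corollary 3.1.** *If $(P',\pi')$ is admissible, then $d'\approx_\Gamma d$ and $\delta'\approx_\Gamma\delta$ with*
$$\Gamma=\Gamma(P',\pi'):=\Omega(\rho_\pi)^{k_\pi+1}\,\Omega(\rho_P)^{k_P}.$$

### 3.2 Bound on the Performance Improvement

An arbitrary update may have infinite rank or create new transitions. We therefore split it at an intermediate point of our choice. The first part is handled by Proposition 3.1, and only the remainder is charged in $\ell^1$. Following Dai & Gluzman (2021), let
$$\tau=\sup\big\{\|\nu(I-\gamma K')^{-1}\|_1:\ \nu(\mathcal S)=0,\ \|\nu\|_1\le1\big\}\le\frac1{1-\gamma}.$$

**Theorem 3.1 (Coupled Bound).** *Let $(P',\pi')$ be any pair. Let $\tilde K$ be any state kernel with $\rho=\rho(\tilde K,K)<1$ and $k=k(\tilde K,K)<\infty$, and let $\Gamma=\Omega(\rho)^k$. Then*
$$J'-J\ge\frac{\mathcal E_\Gamma(A;d)}{1-\gamma}-\frac{\gamma\,\tau\,\Gamma\,\Delta A\,D_{\mathbb E}^{K',\tilde K}}{2(1-\gamma)}.$$

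The choice $\tilde K=K$ implies the coupled bound of Metelli et al. (2018) and Theorem 1 of Dai & Gluzman (2021). When the choice $\tilde K=K'$ is allowed, the second term vanishes. The update is then certified as soon as $dA^+\ge\Omega(\rho)^k\,dA^-$.

The decoupled version is our main result.

**Theorem 3.2 (Decoupled Bound).** *Let $(P',\pi')$ be any pair. Let $(\tilde P,\tilde\pi)$ be any admissible pair, not necessarily in $\mathcal P\times\Pi$, and let $\Gamma=\Gamma(\tilde P,\tilde\pi)$. Then*
$$J'-J\ge\underbrace{\frac{\mathcal E_\Gamma(A_P;\delta)+\mathcal E_\Gamma(A_\pi;d)}{1-\gamma}}_{\text{pessimistic advantage}}-\underbrace{\frac{\gamma\,\Gamma\,\Delta Q\,\tilde D}{2(1-\gamma)^2}}_{\text{remainder penalization}},$$
*where*
$$\tilde D=D_{\mathbb E}^{\pi',\tilde\pi}\big(D_\infty^{\pi',\pi}+D_\infty^{P',P}\big)+D_{\mathbb E}^{P',\tilde P}\big(D_\infty^{\pi',\pi}+\gamma D_\infty^{P',P}\big).$$

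The current pair is admissible with $\Gamma=1$, and this choice gives exactly (2). So the best choice is never worse than (2). If the candidate is itself admissible, we can take $(\tilde P,\tilde\pi)=(P',\pi')$, and the term with $(1-\gamma)^{-2}$ disappears. Intermediate choices cover updates that have low rank only approximately, or that are large in rarely visited states.

The horizon might still enter through the advantages, since $V$ can be as large as $1/(1-\gamma)$. On average it does not.

**Lemma 3.1.** *If $\rho_\pi,\rho_P,k_\pi,k_P$ are finite, then*
$$d|A_\pi|\le\tfrac12(k_\pi+1)\rho_\pi,\qquad \delta|A_P|\le\tfrac12k_P\rho_P.$$

This yields a bound of the usual form, an advantage minus a quadratic penalization.

**Theorem 3.3 (Horizon-Free Bound).** *If $\lambda:=(k_\pi+1)\rho_\pi+k_P\rho_P<1$, then*
$$\Big|(1-\gamma)(J'-J)-(\mathbb A_P+\mathbb A_\pi)\Big|\le\frac{\lambda}{1-\lambda}\,\min\Big\{\lambda,\ \Delta Q\big(D_{\mathbb E}^{\pi',\pi}+\gamma D_{\mathbb E}^{P',P}\big)\Big\}.$$

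With the first entry of the minimum, the penalization depends on the problem only through $\lambda$. With the second, it has the shape of (2), with $\lambda/(1-\lambda)$ in place of the factors of order $D_\infty/(1-\gamma)$.

## 4. Horizon-Free Safe Policy Model Iteration

We now use Theorem 3.3 to select step sizes. We assume that $\mathcal P$ and $\Pi$ are convex, and that an integer $k$ satisfies $k_P\le k$ and $k_\pi+1\le k$ for any two pairs in $\mathcal P\times\Pi$.

### 4.1 The Algorithm

We keep the mixture updates of SPMI,
$$\pi'=(1-\alpha)\pi+\alpha\overline\pi,\qquad P'=(1-\beta)P+\beta\overline P,$$
but require the targets to satisfy $\overline\pi\le2\pi$ and $\overline P\le2P$. Then $\rho_\pi\le\alpha$ and $\rho_P\le\beta$. Let $\overline{\mathbb A}_\pi$ and $\overline{\mathbb A}_P$ be the expected advantages of the targets. For $k(\alpha+\beta)<1$, Theorem 3.3 gives
$$(1-\gamma)(J'-J)\ge B(\alpha,\beta):=\alpha\overline{\mathbb A}_\pi+\beta\overline{\mathbb A}_P-\frac{k^2(\alpha+\beta)^2}{1-k(\alpha+\beta)}.$$

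**Theorem 4.1.** *Suppose that $\eta:=\max\{\overline{\mathbb A}_\pi,\overline{\mathbb A}_P\}/k\ge0$. Then $B$ is maximized by giving the coefficient $\frac1k\big(1-\frac1{\sqrt{1+\eta}}\big)$ to the target with the larger advantage, and zero to the other. The maximum is $(\sqrt{1+\eta}-1)^2\ge\eta^2/5$.*

**Algorithm 1 (Horizon-Free SPMI).** Starting from any pair, repeat:

1. Let $\overline\pi$ maximize the expected advantage over $\{\overline\pi\in\Pi:\overline\pi\le2\pi\}$.
2. Let $\overline P$ maximize the expected advantage over $\{\overline P\in\mathcal P:\overline P\le2P\}$.
3. If $\max\{\overline{\mathbb A}_\pi,\overline{\mathbb A}_P\}\le\epsilon$, stop.
4. Update the pair with the coefficients of Theorem 4.1.

We assume that these maxima are attained. For finite problems with polyhedral $\mathcal P$ and $\Pi$, steps 1 and 2 are linear programs.

### 4.2 Policy and Model Spaces

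In a finite Conf-MDP, $k=|\mathcal S|$ is always valid. If all models have the form $\sum_{i=1}^{n}\phi_i(s,a)\psi_i(\cdot)$ with common features $\phi$, as in linear MDPs (Jin et al., 2020), then $k=n$ is valid on any state space.

The dynamics need not have low rank for the *update* to have low rank. Suppose that an event, such as a repair, occurs with probability $q(s,a)$, and that we configure where it leads:
$$P_\omega(\cdot|s,a)=(1-q(s,a))\,P_0(\cdot|s,a)+q(s,a)\sum_{i=1}^n\omega_i\nu_i .$$
Then $k_P\le n-1$, whatever $P_0$, $q$ and $\mathcal S$ are. Likewise, $k_P\le n$ if only $n$ state-action pairs are configurable. When the policy is held fixed, only $k_P$ matters.

## 5. Theoretical Analysis

We show that the new bounds cannot be substantially improved, and then bound the number of iterations of Algorithm 1.

### 5.1 Optimality of the Bounds

With $\tilde K=K'$, the coupled bound uses three pieces of information: the rank, the relative dissimilarity, and the law of the advantage under $d$. No better bound can be formed from them.

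**Theorem 5.1.** *Fix $k\ge1$, $\rho\in(0,1)$ and a finitely supported law $\nu$ on $[-\frac12,\frac12]$ that is not a point mass. Consider all finite Conf-MDPs and updates such that $k(K',K)\le k$, $\rho(K',K)\le\rho$, and $A$ has law $\nu$ under $d$. Over this class,*
$$\inf\ (1-\gamma)(J'-J)=\mathcal E_{\Omega(\rho)^k}(\mathrm{id};\nu).$$

In particular, the constant of Proposition 3.1 is the best possible for every $k$ and $\rho$. The penalization of Theorem 3.3 has the right order already for model updates.

**Theorem 5.2.** *For every $k\ge1$ and $\rho\in(0,1/k)$, there is a Conf-MDP with $k+1$ states and one action, and an update with $k_P=k$ and $\rho_P=\rho$, such that*
$$(1-\gamma)(J'-J)\le\mathbb A_P-\frac{k^2\rho^2}{8}.$$
*The $\ell^1$ distances and KL divergences between corresponding rows of $P$ and $P'$ can be made arbitrarily small.*

For $k\rho\le\frac12$, the upper and lower bounds thus differ by a factor of at most 16.

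### 5.2 Convergence

**Theorem 5.3.** *Every update of Algorithm 1 increases $J$, and the algorithm stops after at most $5k^2/\epsilon^2$ updates. At the final pair, for every $C\ge2$, each $P'\in\mathcal P$ with $P'\le CP$ and each $\pi'\in\Pi$ with $\pi'\le C\pi$ has expected advantage at most $(C-1)\epsilon$.*

This is a local optimality condition. It is weaker than the stopping rule of SPMI in directions that multiply some probability by a large factor.

## 6. Illustrative Evaluation

We compare the bounds in closed form on a problem in which one setting helps some users and harms others.

There is one action, and the states are $(z,b)\in\{+,-\}\times\{0,1\}$. The model $P_\omega$, with $\omega\in[0,1]$, keeps $z$ and draws $b=1$ with probability $\omega$. The rewards are $R(+,b)=b$ and $R(-,b)=1-b$. Initially $b=0$, and $z=+$ with probability $3/4$.

Table 1 reports the largest normalized improvement that each bound can certify at $\omega=3/4$. The calculations are in Appendix B.

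**Table 1.** Best certified value of $(1-\gamma)(J'-J)$.

| Bound | Value |
|---|---|
| Decoupled bound of Metelli et al. (2018) | $\le(1-\gamma)^2/16$ |
| Their coupled bound, also with the coefficient $\tau$ | $\le(1-\gamma)/32$ |
| KL bound of Vaswani et al. (2022) | $\le3(1-\gamma)/64$ |
| Theorem 3.2 | $\ge\gamma/115$ |

Only the last entry stays away from zero as $\gamma\to1$. To move from $\omega=3/4$ to $\omega\ge7/8$, SPMI needs at least $\gamma/(2(1-\gamma)^2)$ iterations. Algorithm 1, with $k=2$ and $\epsilon<\gamma/16$, needs at most $\lceil320/\gamma\rceil$.

## 7. Discussion and Conclusions

We have shown that the rank of an update can take the place of the horizon in the performance improvement bound for Conf-MDPs, with an optimal dependence on the rank.

**Why not an $\ell^1$ or KL dissimilarity?** Take $k=1$ and $\rho=1/2$ in Theorem 5.2. The advantage overestimates the normalized gain by at least $1/32$, while these dissimilarities are arbitrarily small. So they cannot support a horizon-free penalization that vanishes with them, even at rank one.

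**Why not the relative dissimilarity alone?** Take $k=\lceil1/(2\rho)\rceil$ and let $\rho\to0$. The error again stays above $1/32$.

The gain over (2) requires that most of the update has low rank and small relative size. For a high-rank update over a short horizon, a KL bound can be better than ours, and one should then use the larger of the two. Like SPMI, Algorithm 1 assumes exact advantages and does not guarantee a global optimum. A sample-based version remains open.

## A. Proofs and Derivations

We use two elementary facts.

**(F1)** Let $M$ be a Markov kernel and $c\in\mathbb R$. The map $y\mapsto c(1-\gamma)\mu+\gamma yM$ is a contraction on finite signed measures. Its only fixed point is $c$ times the discounted distribution of $M$.

**(F2)** Suppose that the rows of a bounded signed kernel $N$ lie in a finite-dimensional space $E$. Then so does any integral of these rows against a finite signed measure. To see this, choose sets $B_i$ whose evaluations form a basis of the dual of $E$, with dual basis $\psi_i\in E$. Then $N(\cdot|x)=\sum_iN(B_i|x)\psi_i$.

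### Proof of Proposition 3.1

We may assume $K'\ne K$, so that $\rho>0$ and $k\ge1$. Put $N=K'-K$ and $\Omega=\Omega(\rho)$.

Since $\mu K'^t\le(1+\rho)^t\mu K^t$ for every $t$, the measure $d'=(1-\gamma)\sum_t\gamma^t\mu K'^t$ has a density $w\ge0$ with respect to $d$. It suffices to show that
$$\operatorname{ess\,sup}w\le\Omega^k\operatorname{ess\,inf}w. \tag{3}$$
Indeed, $\operatorname{ess\,sup}w\ge1$, so (3) allows us to take $\ell=\operatorname{ess\,inf}w>0$.

Suppose that (3) fails. Then there are nodes $u_j=u_0\Omega^j$ with
$$\operatorname{ess\,inf}w<u_0<u_1<\dots<u_k<\operatorname{ess\,sup}w. \tag{4}$$

*Step 1: a dimension count.* Consider the continuous functions $\zeta:[0,\infty)\to\mathbb R$ that are affine on each $[u_j,u_{j+1}]$ and constant on $[0,u_0]$ and on $[u_k,\infty)$. They form a space of dimension $k+1$. By (F2), the linear map $\zeta\mapsto(\zeta(w)\cdot d)N$ takes values in a space of dimension $k$. Hence some $\zeta\ne0$ satisfies
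$$(\zeta(w)\cdot d)N=0. \tag{5}$$
The maximum of $|\zeta|$ is attained at a node, which we call $u$. After multiplying $\zeta$ by a nonzero constant, we have $\zeta(u)=u$ and $|\zeta|\le u$.

*Step 2: slopes.* The function $h=u-\zeta$ takes values in $[0,2u]$ and vanishes at $u$. It is affine on $[u/\Omega,u]$ and on $[u,u\Omega]$, also when $u$ is the first or last node. We claim that
$$h(x)\le\frac{2(x-u)}{\Omega-1}=\frac{1-\rho}{\rho}(x-u)\qquad\text{for }x\ge u,$$
$$h(x)\le\frac{2(u-x)}{1-1/\Omega}=\frac{1+\rho}{\rho}(u-x)\qquad\text{for }x\le u.$$
The right-hand sides equal $2u$ at $x=u\Omega$ and $x=u/\Omega$ respectively. So the claim holds between these points by affinity, and beyond them because $h\le2u$.

Define $\theta(x)=1+h(x)/(x-u)$ for $x\ne u$, and $\theta(u)=0$. The claim gives $\theta(x)\in[1,1/\rho]$ for $x>u$, and $\theta(x)\in[-1/\rho,1]$ for $x<u$. Thus, for all $x\ge0$,
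$$|\theta(x)|\le1/\rho,\qquad x-\zeta(x)=\theta(x)(x-u). \tag{6}$$

*Step 3: an auxiliary chain.* We absorb a residual into a row-wise perturbation of the kernel, in the spirit of Oettli & Prager (1964). Let
$$M(\cdot|s)=K(\cdot|s)+\theta(w(s))\,N(\cdot|s).$$
The rows of $N$ have zero mass and $-\rho K\le N\le\rho K$. By (6), $M$ is therefore a Markov kernel.

Let $y=d'-ud=(w-u)\cdot d$. Equation (1), for $d'$ and for $d$, gives
$$y=(1-u)(1-\gamma)\mu+\gamma\,(yK+d'N).$$
By (5) and (6),
$$d'N=\big((w-\zeta(w))\cdot d\big)N=(\theta(w)\cdot y)N.$$
Hence $y=(1-u)(1-\gamma)\mu+\gamma yM$. By (F1), $y$ is a scalar multiple of a probability measure. But by (4), its density $w-u$ is positive on one set of positive $d$-measure and negative on another. This contradiction proves (3). ∎

### Proof of Corollary 3.1

Apply Proposition 3.1 to the two steps $P^\pi\to P^{\pi'}\to P'^{\pi'}$. The first has relative dissimilarity at most $\rho_\pi$ and rank $k_\pi$. The second has relative dissimilarity at most $\rho_P$ and, by (F2), rank at most $k_P$. The factors multiply, so $d'\approx_{\Gamma_0}d$ with $\Gamma_0=\Omega(\rho_\pi)^{k_\pi}\Omega(\rho_P)^{k_P}$. Since $(1-\rho_\pi)\pi\le\pi'\le(1+\rho_\pi)\pi$, passing to $\delta'$ and $\delta$ costs one more factor $\Omega(\rho_\pi)$. ∎

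### Two known lemmas

The first is the dual representation of expectiles (see Bellini et al., 2014). The second collects steps from Metelli et al. (2018) and Dai & Gluzman (2021). We include the short proofs.

**Lemma A.1.** *If $\nu'\approx_\Gamma\nu$, then $\nu'f\ge e:=\mathcal E_\Gamma(f;\nu)$. Equality holds when the density of $\nu'$ is proportional to $1+(\Gamma-1)\mathbf 1\{f<e\}$.*

*Proof.* We have $\nu'(f-e)\ge\ell\,\nu(f-e)^+-\Gamma\ell\,\nu(f-e)^-=0$, with equality for the stated density. ∎

**Lemma A.2.** *For any pair $(P',\pi')$ and any state kernel $\tilde K$:*

(a) $(1-\gamma)(J'-J)=d'A=d'A_\pi+\delta'A_P$;

(b) $\|d'-\tilde d\|_1\le\gamma\tau\int\tilde d(\mathrm ds)\,\|(K'-\tilde K)(\cdot|s)\|_1$;

(c) $|A_\pi(s)|\le\frac{\Delta Q}2\|(\pi'-\pi)(\cdot|s)\|_1$ *and* $|A_P(s,a)|\le\frac{\gamma\Delta Q}2\|(P'-P)(\cdot|s,a)\|_1$.

*Proof.* (a) We have $A=r'+\gamma K'V-V$, so (1) gives $d'A=d'r'-(1-\gamma)\mu V$.

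(b) By (1), $(d'-\tilde d)(I-\gamma K')=\gamma\tilde d(K'-\tilde K)$, and the right-hand side has zero mass.

(c) A measure $\nu$ of zero mass satisfies $|\nu f|\le\frac12\|\nu\|_1(\sup f-\inf f)$. The range of $V$ is at most $\Delta Q$. ∎

### Proof of Theorem 3.1

Write $d'A=\tilde dA+(d'-\tilde d)A$. By Proposition 3.1, $\tilde d\approx_\Gamma d$, so Lemma A.1 gives $\tilde dA\ge\mathcal E_\Gamma(A;d)$. Since $\tilde d\le\Gamma d$, Lemma A.2(b) gives
$$|(d'-\tilde d)A|\le\tfrac12\Delta A\,\|d'-\tilde d\|_1\le\tfrac12\gamma\tau\Gamma\,\Delta A\,D_{\mathbb E}^{K',\tilde K}.$$
The result follows from Lemma A.2(a). ∎

### Proof of Theorem 3.2

The definition of $A$ gives
$$d'A=\tilde dA_\pi+\tilde\delta A_P+\int\tilde d(\mathrm ds)\int(\pi'-\tilde\pi)(\mathrm da|s)A_P(s,a)+(d'-\tilde d)A.$$
By Corollary 3.1 and Lemma A.1, the first two terms sum to at least $\mathcal E_\Gamma(A_\pi;d)+\mathcal E_\Gamma(A_P;\delta)$.

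We also have $\tilde d\le\Gamma d$ and $\tilde\delta\le\Gamma\delta$. By Lemma A.2(c), the absolute value of the third term is at most
$$\tfrac12\gamma\Gamma\,\Delta Q\,D_{\mathbb E}^{\pi',\tilde\pi}D_\infty^{P',P}.$$

For the fourth term, write $K'-\tilde K=(P'^{\pi'}-P'^{\tilde\pi})+(P'^{\tilde\pi}-\tilde P^{\tilde\pi})$. Parts (b) and (c) of Lemma A.2 give
$$|(d'-\tilde d)A|\le\|d'-\tilde d\|_1\|A\|_\infty\le\frac{\gamma\Gamma}{1-\gamma}\big(D_{\mathbb E}^{\pi',\tilde\pi}+D_{\mathbb E}^{P',\tilde P}\big)\,\frac{\Delta Q}2\big(D_\infty^{\pi',\pi}+\gamma D_\infty^{P',P}\big).$$
The last two bounds add up to $\gamma\Gamma\Delta Q\,\tilde D/(2(1-\gamma))$. The result follows from Lemma A.2(a). ∎

### Proof of Lemma 3.1

Let $N$ be a signed kernel with $-\rho K\le N\le\rho K$, whose rows have zero mass and span a space of dimension at most $k$. We first show that
$$\gamma\,dNV\le k\rho/2. \tag{7}$$
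For small $t>0$, the kernel $K+tN$ is Markov. Let $d_t=w_t\cdot d$ be its discounted distribution. By Proposition 3.1, $w_t$ lies almost everywhere in an interval that contains 1 and has length at most $\Omega(t\rho)^k-1$.

Equation (1) gives $(d_t-d)(I-\gamma K)=\gamma t\,d_tN$. Integrating $V$ against both sides,
$$\gamma t\,d_tNV=(d_t-d)r=\operatorname{Cov}_d(w_t,r)\le\frac{\Omega(t\rho)^k-1}{4}.$$
The last step uses Cauchy–Schwarz and the fact that a standard deviation is at most half the range. Dividing by $t$ and letting $t\to0$ proves (7).

For the model, apply (7) to
$$N(\cdot|s)=\int\pi(\mathrm da|s)\,\operatorname{sign}(A_P(s,a))\,(P'-P)(\cdot|s,a).$$
This kernel qualifies with $\rho=\rho_P$ and, by (F2), with $k=k_P$. Moreover $\gamma\,dNV=\delta|A_P|$.

For the policy, write $A_\pi=(r'-r)+g$ with $g=\gamma(P^{\pi'}-P^\pi)V$. Since $R\in[0,1]$, we have $|r'-r|\le\rho_\pi/2$. Applying (7) to $N(\cdot|s)=\operatorname{sign}(g(s))\,(P^{\pi'}-P^\pi)(\cdot|s)$ gives $d|g|\le k_\pi\rho_\pi/2$. ∎

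### Proof of Theorem 3.3

Since $\lambda<1$, the pair is admissible. For $x,y\ge0$ with $x+y<1$,
$$\Omega(x)\Omega(y)=\Omega\Big(\frac{x+y}{1+xy}\Big)\le\Omega(x+y). \tag{8}$$
Hence $\Gamma(P',\pi')\le\Omega(\lambda)$. By Corollary 3.1, the densities of $d'$ with respect to $d$ and of $\delta'$ with respect to $\delta$ differ from 1 by at most $\Omega(\lambda)-1=2\lambda/(1-\lambda)$.

By Lemma A.2(a), the quantity to be bounded is
$$|(d'-d)A_\pi+(\delta'-\delta)A_P|\le\frac{2\lambda}{1-\lambda}\big(d|A_\pi|+\delta|A_P|\big).$$
The last factor is at most $\lambda/2$ by Lemma 3.1. It is also at most $\frac{\Delta Q}2\big(D_{\mathbb E}^{\pi',\pi}+\gamma D_{\mathbb E}^{P',P}\big)$ by Lemma A.2(c). ∎

### Proof of Theorem 4.1

For fixed $x=k(\alpha+\beta)$, it is best to put all the weight on the target with the larger advantage. With $v=1/(1-x)$, the bound becomes
$$\eta x-\frac{x^2}{1-x}=\eta+2-v-\frac{1+\eta}{v}.$$
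This is maximized at $v=\sqrt{1+\eta}$, where it equals
$$(\sqrt{1+\eta}-1)^2=\frac{\eta^2}{(1+\sqrt{1+\eta})^2}.$$
The targets have relative dissimilarity at most 1, so Lemma 3.1 gives $\eta\le1/2$. The denominator is therefore less than 5. ∎

### A birth–death chain

The next two proofs share a construction. Let $m$ be a positive probability vector on $\{0,\dots,k\}$, and let $0<c\le\frac14\min_jm_j$. For $t\in\{0,\rho\}$, define
$$L_t(j,j+1)=\frac{(1+t)c}{m_j}\quad(j<k),\qquad L_t(j,j-1)=\frac{(1-t)c}{m_j}\quad(j>0),$$
with the remaining mass on the diagonal.

The diagonal entries are at least $1/2$, and they differ between $L_0$ and $L_\rho$ by at most $\rho/4$. Hence $\rho(L_\rho,L_0)=\rho$. The rows of $L_\rho-L_0$ have zero sum. Its first $k$ rows are independent, because the last nonzero entry of row $j<k$ is in column $j+1$. Hence $k(L_\rho,L_0)=k$.

Both chains are irreducible. By detailed balance, $L_0$ has stationary law $m$, and $L_\rho$ has stationary law $m'_j\propto m_j\Omega(\rho)^j$. If the initial law is $m$, the discounted distribution of $L_0$ is $m$ for every $\gamma$, while that of $L_\rho$ tends to $m'$ as $\gamma\to1$. We write $\Gamma=\Omega(\rho)^k$.

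### Proof of Theorem 5.1

The inequality $\ge$ follows from Proposition 3.1 and Lemmas A.1 and A.2(a).

For the converse, let $e=\mathcal E_\Gamma(\mathrm{id};\nu)$ and $p=\nu\{x<e\}$. Since $\nu$ is not a point mass, $p\in(0,1)$. Define
$$\nu_0=\nu(\cdot\mid x\ge e),\qquad \nu_k=\nu(\cdot\mid x<e),\qquad \nu_j=\nu\quad(0<j<k).$$
Let $m_0=(1-\xi)(1-p)$ and $m_k=(1-\xi)p$, and spread a small mass $\xi>0$ evenly over the other levels. If $k=1$, take $\xi=0$. Then $\sum_jm_j\nu_j=\nu$.

The states are the pairs $(j,x)$ with $x$ in the support of $\nu_j$, and $\mu(j,x)=m_j\nu_j(x)$. The actions are $a=\pm1$, with reward $\frac12+ax$. Under either action, the next state is $(j',x')$ with probability $L_t(j,j')\nu_{j'}(x')$, where $t=0$ for $P$ and $t=\rho$ for $P'$. The policy $\pi$ is uniform, and $\pi'$ always plays $+1$. The conditions on rank and relative dissimilarity are inherited from $L_0$ and $L_\rho$.

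Here $V$ is constant, so $A(j,x)=x$. This has law $\nu$ under $d=\mu$. As $\gamma\to1$,
$$(1-\gamma)(J'-J)=d'A\to\sum_jm'_j\int x\,\nu_j(\mathrm dx).$$
As $\xi\to0$, the mixture $\sum_jm'_j\nu_j$ tends to the law whose density with respect to $\nu$ is proportional to $1+(\Gamma-1)\mathbf 1\{x<e\}$. By Lemma A.1, its mean is $e$. ∎

### Proof of Theorem 5.2

Take $P=L_0$, $P'=L_\rho$, $\mu=m$ and $R(j)=\mathbf 1\{j=k\}$. A telescoping sum gives
$$\mathbb A_P=\gamma\,m(L_\rho-L_0)V=2\gamma\rho c\,\big(V(k)-V(0)\big).$$
Fix $j<k$. Multiplying the Bellman equation at $i$ by $m_i$ and summing over $i>j$ gives
$$\gamma c\,\big(V(j+1)-V(j)\big)=m_k-\sum_{i>j}m_i(1-\gamma)V(i).$$
As $\gamma\to1$, we have $(1-\gamma)V(i)\to m_k$ for every $i$. Therefore
$$\mathbb A_P\to2\rho\,m_k\sum_{j<k}\sum_{i\le j}m_i,\qquad(1-\gamma)(J'-J)\to m'_k-m_k.$$
Neither limit depends on $c$.

Put $x=k\rho$ and let $m\to(\frac14,0,\dots,0,\frac34)$. The first limit tends to $3x/8$. By (8) we have $\Gamma\le\Omega(x)$, so the second tends to
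$$\frac{3(\Gamma-1)}{4(1+3\Gamma)}\le\frac{3x}{8+4x}.$$
The gap between the two is at least $3x^2/(16+8x)$, which is strictly larger than $x^2/8$ because $x<1$.

It remains to choose the parameters in order: first $m$ close enough to its limit, then $c$ as small as desired, and finally $\gamma$ close enough to 1. The $\ell^1$ distances between rows are $O(c)$. So are the KL divergences, because all likelihood ratios lie in $[1-\rho,1+\rho]$. ∎

### Proof of Theorem 5.3

Every update has $\eta>\epsilon/k$. By Theorem 4.1, it raises $(1-\gamma)J\in[0,1]$ by more than $\epsilon^2/(5k^2)$. This bounds the number of updates.

If $P'\le CP$, then $P+(P'-P)/(C-1)$ belongs to $\mathcal P$ and is at most $2P$. Its expected advantage is $\mathbb A_P/(C-1)$, which is at most $\epsilon$ at the final pair. The argument for the policy is the same. ∎

## B. Details of the Example

A direct calculation gives
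$$V(+,b)=b+\frac{\gamma\omega}{1-\gamma},\qquad V(-,b)=1-b+\frac{\gamma(1-\omega)}{1-\gamma},\qquad(1-\gamma)J=\frac14+\frac{\gamma\omega}2.$$
Let $\omega\ge3/4$ and $\omega'=\omega+x$. Only $x>0$ can give an improvement. In that case,
$$A(\pm,b)=\pm\gamma x,\qquad\mathbb A_P=\frac{\gamma x}2,\qquad D_{\mathbb E}^{P',P}=D_\infty^{P',P}=2x,\qquad k_P=2,\qquad\rho_P=\frac x{1-\omega}.$$
Moreover $\Delta Q\ge\frac1{2(1-\gamma)}$. Since there are two closed classes, $\tau=\frac1{1-\gamma}$. All bounds below are multiplied by $1-\gamma$.

*Bound (2).* It equals $\frac{\gamma x}2-\frac{2\gamma^2\Delta Q\,x^2}{1-\gamma}$. Its maximum is at most $\frac{1-\gamma}{32\Delta Q}\le\frac{(1-\gamma)^2}{16}$. Its maximizer satisfies $x\le\frac{1-\gamma}{8\gamma\Delta Q}\le\frac{(1-\gamma)^2}{4\gamma}$, which gives the iteration count for SPMI.

*Coupled $\ell^1$ bound.* It equals $\frac{\gamma x}2-\frac{2\gamma^2x^2}{1-\gamma}\le\frac{1-\gamma}{32}$.

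*KL bound.* Proposition 3 of Vaswani et al. (2022) states, in our notation, that
$$(1-\gamma)(J'-J)\ge\delta\Big[\Big(Q-V+\frac1{1-\gamma}\Big)\log\frac{\pi'}\pi\Big].$$
To apply it, we regard the next bit $b$ as an action, drawn with probability $\omega$ or $\omega'$. With $p=\omega+\frac12\gamma(1-\gamma)\omega(1-\omega)$, the right-hand side is
$$\frac1{1-\gamma}\Big[p\log\frac{\omega'}\omega+(1-p)\log\frac{1-\omega'}{1-\omega}\Big]\le\frac{\mathrm{KL}(p\|\omega)}{1-\gamma}\le\frac{(p-\omega)^2}{(1-\gamma)\,\omega(1-\omega)}\le\frac{3(1-\gamma)}{64}.$$

*Theorem 3.2.* With $\tilde P=P'$, the bound equals $\gamma x\,\frac{3-\Gamma}{3+\Gamma}$. At $\omega=3/4$ and $x=1/36$ we have $\Gamma=25/16$, and the value is $23\gamma/2628\ge\gamma/115$.

*Algorithm 1.* The target is $P_1$, which satisfies $P_1\le2P_\omega$. While $\omega\le7/8$, we have $\eta=\gamma(1-\omega)/4\ge\gamma/32$, so each update gains at least $\gamma^2/5120$. The total gain required is $\gamma/16$, so $\lceil320/\gamma\rceil$ updates suffice.
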